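# The Generalization Gap of Top-down Classifiers in Every Taxonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the worst-case generalization gap of kernel-based top-down classifiers as a function of the taxonomy, the frequencies of its categories, the sample size and the norm of the weight vector at each node. We first prove a data-dependent bound that holds for all weight vectors simultaneously. Its complexity term partitions the categories into blocks and measures each block by a weighted code length. We then prove a matching lower bound for every taxonomy and every distribution of the categories, including those in which most categories are rare. These results sharpen the hierarchical Rademacher bound of Babbar et al. (2016). On power-law distributed categories they also improve on the later multi-class bounds by a factor polynomial in the number of categories.

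**Keywords:** Hierarchical classification, Large-scale taxonomies, Rademacher complexity, Margin bounds, Lower bounds

## 1. Introduction

Web directories and patent collections arrange thousands of categories in a tree, and their documents are spread very unevenly over the leaves. A flat classifier disregards the tree and compares all categories at once. A top-down classifier starts at the root and repeatedly chooses among the children of the current node. To choose between the two, one needs to know how much each can overfit.

Babbar et al. (2016, Theorem 1) bounded the generalization error of a top-down classifier by its empirical surrogate error, a confidence term, and the complexity term

$$\frac{8BRL}{\sqrt m}\sum_{v\in V\setminus\mathcal Y}|\mathfrak D(v)|\,(|\mathfrak D(v)|-1).\tag{1}$$

Here $m$ is the sample size, $B$ bounds the joint norm of the weight vectors, $R$ bounds the norm of the features, $L$ is the Lipschitz constant of the surrogate, and $\mathfrak D(v)$ is the set of children of the internal node $v$. They argued from (1) that hierarchies are preferable when the categories are unbalanced.

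The frequencies of the categories do not appear in (1), however. Neither does the location of the large weights, although a weight near the root affects every example and a weight above a rare leaf affects almost none. This paper finds the complexity term that accounts for both effects, with no logarithmic slack.

## 2. Contributions and Related Work

### 2.1 Contributions

We define a quantity $\Gamma_m(p,d)$ from the tree, the distribution $p$ of the categories and the profile $d$ of squared norms at the nodes. Our first contribution (Theorem 1) replaces (1) by a constant multiple of $\Gamma_m$. One may use the empirical frequencies and the norms of the trained classifier, so no norm budget has to be fixed in advance.

Our second contribution (Theorem 2) is a matching lower bound for each tree, each $p$, each $m$ and each profile. Norms are measured from a fixed reference classifier, which can be taken to be zero under a simple condition on the profile. The central step is a min–max inequality that converts the minimum defining $\Gamma_m$ into a packing of independent hard problems in the tree.

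Lastly, we evaluate $\Gamma_m$ for flat and binary taxonomies with equal norms at the nodes (Corollary 1). The hierarchy gains a factor of order only $\sqrt{\ln K}$ on $K$ balanced categories, but it gains a power of $K$ on power-law distributed ones.

### 2.2 Related Work

The dependence of multi-class bounds on the number of classes was reduced to a square root by Lei et al. (2015) and Maurer (2016). Lei et al. (2019) made it logarithmic for losses that are Lipschitz in the supremum norm, and Mustafa et al. (2021) extended this to structured outputs. The hierarchical margin has this Lipschitz property. Their method therefore replaces (1) by $BRL/\sqrt m$ times a logarithmic factor of power $3/2$, which is the best earlier bound we know for this class. Foster and Rakhlin (2019) and Attias and Kontorovich (2021) give related results for general function classes. These worst-case rates do not use the frequencies of the categories.

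Local quantities have a longer history for decision trees. Bennett et al. (2000) use the margins at the nodes. Golea et al. (1997), Mansour and McAllester (2000) and Scott and Nowak (2003) use the mass reaching different parts of the tree. Closest to our upper bound, DeSalvo et al. (2015) combine the Rademacher complexities of the nodes with the fractions of the sample at the leaves. We take from this line of work the idea of charging a part of the tree according to its mass, together with the use of prefix codes. Those trees partition the inputs, whereas a taxonomy partitions the labels. We know of no earlier matching bounds for a prescribed taxonomy, label distribution and norm profile.

Several of our tools have precedents. We use information-theoretic chaining (Asadi et al., 2018) along partitions that trade entropy for variance, in the spirit of Eldan (2020). Our shattering lemma is a large-margin analogue of the results of Eisenstat and Angluin (2007) and Csikós et al. (2019) on $k$-fold unions. It tests an identity between algebraic-geometry codewords at a random coordinate, a device from communication complexity (Rubinstein, 2018; Wang et al., 2026). Goh and Hatami used point–line incidences over algebraic integers for a related purpose (see Adibelli and Tomon, 2026).

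Section 3 proves the upper bound and Section 4 the lower bound. Section 5 compares flat and hierarchical classifiers, and Section 6 concludes.

## 3. A Node-wise Bound for Top-down Classifiers

This section defines the complexity term, establishes a Rademacher estimate for a single block of categories, and then combines the blocks. The letters $c,C$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants.

### 3.1 The complexity of a taxonomy

A taxonomy is a finite rooted tree with node set $V$, parent map $\pi$ and leaf set $\mathcal Y$, where $|\mathcal Y|\ge2$. A node with a single child takes no decision, so we assume that internal nodes have at least two children. Let $V^*$ be the set of non-root nodes and $\mathfrak S(v)$ the set of siblings of $v$. Let $\mathfrak P(y)\subseteq V^*$ be the path to the leaf $y$. We include $y$ itself, so that the last decision is counted.

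The nodes relevant to $y$ are those of $\mathfrak P(y)$ and their siblings:

$$\mathfrak N(y)=\{v\in V^*:\pi(v)\text{ is an ancestor of }y\},\qquad \mathfrak N(Y)=\bigcup_{y\in Y}\mathfrak N(y),\qquad\kappa=\max_y|\mathfrak N(y)|.$$

Let $\Phi$ map the inputs into a separable Hilbert space, with $\|\Phi(\mathbf x)\|\le R$. Weights $\mathbf W=(\mathbf w_v)_{v\in V^*}$ define the hierarchical margin

$$g_{\mathbf W}(\mathbf x,y)=\min_{v\in\mathfrak P(y)}\ \min_{v'\in\mathfrak S(v)}\langle\mathbf w_v-\mathbf w_{v'},\Phi(\mathbf x)\rangle .$$

The sample consists of $m$ independent examples from a distribution $\mathcal D$. We write $P$ and $\hat P$ for true and empirical expectations, and $p$ and $\hat p$ for the true and empirical distributions of the label. For an $L$-Lipschitz function $\mathcal A$ with $\mathcal A(t)\ge\mathbb 1_{t\le0}$, put

$$\mathcal E(\mathbf W)=P\,\mathbb 1_{g_{\mathbf W}\le0},\qquad\hat{\mathcal E}_{\mathcal A}(\mathbf W)=\hat P\,\mathcal A(g_{\mathbf W}).$$

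The smallest such $\mathcal A$ is the ramp $\phi(Lt)$, where $\phi(t)=\min\{1,(1-t)_+\}$.

A *profile* is a family $d=(d_v)_{v\in V^*}$ of positive integers. Fix reference weights $\mathbf W^0$ that do not depend on the sample; the usual choice is $\mathbf W^0=0$. The profile of $\mathbf W$ is

$$d_v(\mathbf W)=\max\{1,\lceil R^2L^2\|\mathbf w_v-\mathbf w^0_v\|^2\rceil\}.$$

**Definition 1** *A* code *for a nonempty set $Y\subseteq\mathcal Y$ is a family of positive integers $(\ell_v)_{v\in\mathfrak N(Y)}$ such that $\sum_{v\in\mathfrak N(y)}e^{-\ell_v}\le1$ for every $y\in Y$. For a profile $d$ and a distribution $q$ on $\mathcal Y$, set*

$$\operatorname{cap}_d(Y)=\min_{\text{codes }\ell}\sum_{v\in\mathfrak N(Y)}\ell_vd_v,\qquad
\Gamma_m(q,d)=\min_\Pi\sum_{Y\in\Pi}\min\left\{q(Y),\sqrt{\frac{q(Y)\operatorname{cap}_d(Y)}{m}}\right\},$$

*where $\Pi$ ranges over the partitions of $\mathcal Y$.*

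Each block of categories thus pays the smaller of its mass and an estimation error. The quantity $\Gamma_m$ is nondecreasing in $d$, and $\Gamma_m(q,td)\le\sqrt t\,\Gamma_m(q,d)$ for integers $t\ge1$. Each summand is at least $q(Y)/\sqrt m$, so $\Gamma_m\ge1/\sqrt m$.

### 3.2 Rademacher complexity of weighted maxima

Ordinary chaining would lose a logarithmic factor by summing over scales. The next lemma gives approximations whose errors, in any fixed direction, are summable over all scales. For a sequence of partitions $\mathcal P_s$ of a probability space, $\mathbb E_s$ denotes conditioning on $\mathcal P_s$ and $H_s=H(\mathcal P_s)$ is the Shannon entropy in nats. We put $\lambda_s=4^{-s}$.

**Lemma 1** *Let $U$ be a random vector on a finite probability space, with values in the unit ball of a Euclidean space. There are successively finer partitions $\mathcal P_0,\mathcal P_1,\dots$, with $\mathcal P_0$ trivial, such that $M_s=\mathbb E_sU$ equals $U$ for large $s$ and:*

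1. *$\sum_s\lambda_sH_s\le C$;*
2. *the operators $K_s=\lambda_s^{-1}\operatorname{Cov}(U\mid\mathcal P_s)$ satisfy $\sum_sK_s\preceq CI$ almost surely;*
3. *the random quadratic form $Q(a)=\sum_s\lambda_s^{-1}\langle a,U-M_s\rangle^2$ satisfies $\mathbb Ee^{Q(a)/32}\le C$ for every unit vector $a$.*

**Proof** *Construction.* Given $\mathcal P_0,\dots,\mathcal P_{s-1}$, let

$$T_s=I+\sum_{r<s}2^{s-r}K_r^2,\qquad Z=T_s^{1/2}U.$$

The operator $T_s$ is $\mathcal P_{s-1}$-measurable. Choose $\mathcal P_s$ to maximize $\mathbb E\|\mathbb E[Z\mid\mathcal P]\|^2-\lambda_sH(\mathcal P)$ among the refinements $\mathcal P$ of $\mathcal P_{s-1}$.

Let $F$ be a cell of $\mathcal P_s$, and let $E\subset F$ have conditional probability $\tau\in(0,1)$. Splitting off $E$ raises the first term by at least $\mathbb P(F)\tau\|\mathbb E[Z|E]-\mathbb E[Z|F]\|^2$. It raises the entropy by at most $\mathbb P(F)\tau\ln(e/\tau)$. By optimality,

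$$\|\mathbb E[Z|E]-\mathbb E[Z|F]\|^2\le\lambda_s\ln(e/\tau).$$

Taking for $E$ a tail event of a linear form gives, for unit $a$ and $t>0$,

$$\mathbb P_s\big(|\langle a,T_s^{1/2}(U-M_s)\rangle|\ge t\sqrt{\lambda_s}\big)\le2e^{1-t^2/2}.\tag{2}$$

For $s=0$ and $T_0=I$, (2) follows from Hoeffding's inequality. Since $T_s\succeq I$, (2) also holds with $T_s$ replaced by $I$. Hence $K_s\preceq CI$ and $T_s^{1/2}K_sT_s^{1/2}\preceq CI$. As the probability space is finite, the first inequality forces $M_s=U$ for large $s$. The second gives $\|K_s^{1/2}T_sK_s^{1/2}\|\le C$, so $\|K_rK_s^{1/2}\|^2\le C2^{r-s}$ for $r<s$. Therefore

$$\|K_rK_s\|\le C2^{-|r-s|/2}\qquad\text{for all }r,s.\tag{3}$$

*Part 1.* Let $\Delta_s=M_s-M_{s-1}$, $\Sigma_s=\mathbb E_{s-1}\Delta_s\Delta_s^\top$ and $e_s=\mathbb E\|\Delta_s\|^2$. Then $\sum_se_s\le1$ and $\Sigma_s\preceq\lambda_{s-1}K_{s-1}\preceq C\lambda_sI$. Put $k_r^2=\lambda_r\mathbb E\operatorname{tr}K_r^2$. Comparing $\mathcal P_s$ with the candidate $\mathcal P_{s-1}$ yields

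$$\lambda_s(H_s-H_{s-1})\le\mathbb E\operatorname{tr}(T_s\Sigma_s)\le e_s+C\sum_{r<s}2^{r-s}k_r^2 .$$

We have $\lambda_rK_r=\sum_{s>r}\mathbb E_r\Sigma_s$ and $\mathbb E\operatorname{tr}\Sigma_s^2\le C\lambda_se_s$. The inequalities of Minkowski and Jensen then give $k_r\le C\sum_{s>r}2^{r-s}\sqrt{e_s}$. By Young's convolution inequality, $\sum_rk_r^2\le C$. It follows that $\sum_s\lambda_sH_s=\frac43\sum_{s\ge1}\lambda_s(H_s-H_{s-1})\le C$.

*Part 2.* Cordes' inequality states that $\|A^\theta A'^\theta\|\le\|AA'\|^\theta$ for positive semidefinite $A,A'$ and $0<\theta\le1$ (Bhatia, 1997, Theorem IX.2.1). The operator $\sum_sK_s^{1/6}$ has the same norm as the symmetric block matrix $(K_r^{1/12}K_s^{1/12})_{r,s}$. As in the Cotlar–Stein lemma, (3) therefore gives

$$\Big\|\sum_sK_s^{1/6}\Big\|\le\max_r\sum_s\|K_rK_s\|^{1/12}\le C.\tag{4}$$

Part 2 follows because $K_s\preceq CK_s^{1/6}$.

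*Part 3.* Let $z_s(a)=\langle a,\Delta_{s+1}\rangle/\sqrt{\lambda_s}$, and work on one cell of $\mathcal P_s$. By (2) and Jensen's inequality, $\mathbb E_se^{z_s(a)^2/4}\le C$ for unit $a$. Thus $\|z_s(a)\|_{L^8}\le C\|a\|$ for all $a$. Also $\|z_s(a)\|_{L^2}^2\le\langle a,K_sa\rangle$.

Let $a_j$ be the component of $a$ in the eigenspaces of $K_s$ with eigenvalues in $(2^{-j-1},2^{-j}]$. Only indices $j\ge-C$ occur, and $z_s$ vanishes on the kernel of $K_s$. Using $\|z\|_{L^4}\le\|z\|_{L^2}^{1/3}\|z\|_{L^8}^{2/3}$ and then Cauchy–Schwarz,

$$\|z_s(a)\|_{L^4}\le C\sum_j2^{-j/6}\|a_j\|\le C\langle a,K_s^{1/6}a\rangle^{1/2}.$$

For unit $a$, the inequality $e^x\le1+xe^x$ and Cauchy–Schwarz now give

$$\mathbb E_se^{z_s(a)^2/8}\le1+C\|z_s(a)\|_{L^4}^2\le\exp\big(C\langle a,K_s^{1/6}a\rangle\big).$$

So $\exp\sum_{r<s}\big(z_r(a)^2/8-C\langle a,K_r^{1/6}a\rangle\big)$ is a supermartingale, and (4) implies $\mathbb E\exp(\sum_sz_s(a)^2/8)\le C$. Finally, $\langle a,U-M_s\rangle/\sqrt{\lambda_s}=\sum_{r\ge s}2^{s-r}z_r(a)$, so $Q(a)\le4\sum_sz_s(a)^2$ by Young's inequality. □

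**Lemma 2** *For each $i\le n$, let $(a_{iv})_v$ be a finite family in a Hilbert space with $\|a_{iv}\|^2\le1/\ell_{iv}$, where $\ell_{iv}\ge1$ and $\sum_ve^{-\ell_{iv}}\le1$. Let $f_i$ be a maximum of finitely many affine functions, each with a gradient of the form $a_{iv}-a_{iv'}$. Then, for independent uniform signs $\sigma_i$ and $\rho>0$,*

$$\mathbb E\sup_{\|u\|\le\rho}\sum_{i=1}^n\sigma_if_i(u)\le C\rho\sqrt n .$$

**Proof** By rescaling and projecting, we may assume that $\rho=1$ and that the space has finite dimension. Let $U=U(\sigma)$ attain the supremum, and apply Lemma 1 to it.

For any event $E$ of positive probability and any $\xi\in\mathbb R^n$,

$$\langle\xi,\mathbb E[\sigma|E]\rangle\le\ln\mathbb E[e^{\langle\xi,\sigma\rangle}|E]\le\|\xi\|^2/2+\ln(1/\mathbb P(E)).$$

Choosing $\xi=\mathbb E[\sigma|E]$ and averaging over cells shows that $\mathbb E\|\mathbb E_s\sigma\|^2\le2H_s$. With $F=(f_i(U))_{i\le n}$, Cauchy–Schwarz gives

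$$\mathbb E\langle\sigma,F\rangle=\sum_{s\ge0}\mathbb E\langle\mathbb E_{s+1}\sigma,\mathbb E_{s+1}F-\mathbb E_sF\rangle\le\Big(2\sum_s\lambda_sH_{s+1}\Big)^{1/2}\Big(\sum_i\sum_s\frac{\mathbb E\operatorname{Var}_sf_i(U)}{\lambda_s}\Big)^{1/2}.$$

The first factor is bounded by part 1 of Lemma 1. It remains to bound the sum over $s$ in the second factor by a constant for each $i$.

Let $\alpha$ be the gradient of an affine function attaining $f_i(U)$, chosen as a function of $U$. Then $f_i(U)-f_i(u)\le\langle\alpha,U-u\rangle$ for all $u$. If $U'$ is a conditionally independent copy of $U$ given $\mathcal P_s$, then

$$\operatorname{Var}_sf_i(U)=\mathbb E_s\big(f_i(U)-f_i(U')\big)_+^2\le\mathbb E_s\big[\langle\alpha,U-M_s\rangle^2+\lambda_s\langle\alpha,K_s\alpha\rangle\big].$$

By part 2 and $\|\alpha\|\le2$, the sum over $s$ is at most $\mathbb EQ(\alpha)+C\le4\,\mathbb E\max_vQ(a_{iv})+C$. By part 3, for $t\ge1$,

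$$\mathbb P\big(\max_vQ(a_{iv})>32t\big)\le C\sum_ve^{-t\ell_{iv}}\le Ce^{1-t}.$$

Integrating this tail completes the proof. □

### 3.3 A data-dependent generalization bound

**Theorem 1** *Let $\mathcal A$ be $L$-Lipschitz and dominate the 0/1 loss, and let $0<\delta<1$. With probability at least $1-\delta$, for all weights $\mathbf W$ and for both $q=\hat p$ and $q=p$,*

$$\mathcal E(\mathbf W)\le\hat{\mathcal E}_{\mathcal A}(\mathbf W)+C\,\Gamma_m\big(q,d(\mathbf W)\big)+C\sqrt{\frac{\ln(2/\delta)}m}.\tag{5}$$

**Proof** By rescaling we may take $R=L=1$, and it suffices to treat $\mathcal A=\phi$.

*One block.* A *description* $\omega$ consists of a nonempty set $Y\subseteq\mathcal Y$, a code $\ell$ for $Y$, and positive integers $(d_v)_{v\in\mathfrak N(Y)}$. Its size is $D=\sum_v\ell_vd_v$. Let $Z_\omega$ be the supremum of $|(P-\hat P)h|$ over the functions

$$h=\mathbb 1_{y\in Y}\,\phi(g_{\mathbf W})\quad\text{and}\quad h=\mathbb 1_{y\in Y}\,(1-\phi(g_{\mathbf W})),\qquad\text{where }\sum_{v\in\mathfrak N(Y)}\ell_v\|\mathbf w_v-\mathbf w_v^0\|^2\le D.$$

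Use the variable $u=(\sqrt{\ell_v}(\mathbf w_v-\mathbf w_v^0))_{v\in\mathfrak N(Y)}$. For an example with $y_i\in Y$ and a node $v\in\mathfrak N(y_i)$, let $a_{iv}$ be $\Phi(\mathbf x_i)/\sqrt{\ell_v}$ placed in coordinate $v$. As a function of $u$, $-g_{\mathbf W}(\mathbf x_i,y_i)$ has the form required by Lemma 2, with $\rho=\sqrt D$ and $n=m\hat p(Y)$.

Symmetrization, scalar contraction and Jensen's inequality therefore bound the expected one-sided suprema for each of the two families by $C\sqrt{p(Y)D/m}$. To pass to absolute values, subtract a fixed member $h_0$ of the family and use $\mathbb E|(P-\hat P)h_0|\le\sqrt{p(Y)/m}$. Hence

$$\mathbb EZ_\omega\le C\sqrt{p(Y)D/m}.$$

For $[0,1]$-valued functions of variance at most $\nu$, Talagrand's inequality (Bousquet, 2002) gives $Z_\omega\le2\mathbb EZ_\omega+C\sqrt{\nu x/m}+Cx/m$ with probability at least $1-e^{-x}$. Take $\nu=p(Y)$ and $x=3D$. Outside an event of probability $e^{-3D}$,

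$$Z_\omega\le C\big(\sqrt{q(Y)D/m}+D/m\big)\tag{6}$$

for $q=p$. Since $|p(Y)-\hat p(Y)|\le2Z_\omega$, this implies $p(Y)\le2\hat p(Y)+CD/m$. So (6) holds on the same event for $q=\hat p$.

*All blocks.* Encode $Y$ by exploring the tree from the root. For each child of an explored node, write one bit saying whether it lies on a path to $Y$, and explore it if so. This is a prefix-free encoding of length $|\mathfrak N(Y)|$. Each of $|\mathfrak N(Y)|$, $\sum_v\ell_v$ and $\sum_vd_v$ is at most $D$, so Kraft's inequality gives

$$\sum_\omega8^{-D}\le\sum_\omega2^{-|\mathfrak N(Y)|-\sum_v\ell_v-\sum_vd_v}\le1 .$$

Consequently (6) holds for all descriptions with probability at least $1-8e^{-3}>1/2$.

On that event, fix $\mathbf W$ and a partition $\Pi$. For $Y\in\Pi$, let $\omega(Y)$ consist of $Y$, an optimal code and the restriction of $d(\mathbf W)$. Its size is $D=\operatorname{cap}_{d(\mathbf W)}(Y)$. There are two decompositions:

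$$(P-\hat P)\phi(g_{\mathbf W})=\sum_{Y\in\Pi}(P-\hat P)\big[\mathbb 1_Y\phi(g_{\mathbf W})\big]=\sum_{Y\in\Pi}(\hat P-P)\big[\mathbb 1_Y(1-\phi(g_{\mathbf W}))\big].$$

Each summand is at most $\min\{q(Y),Z_{\omega(Y)}\}$, with $q=p$ in the first sum and $q=\hat p$ in the second. Treating the cases $D/m\le q(Y)$ and $D/m>q(Y)$ separately, (6) bounds this minimum by $C_1\min\{q(Y),\sqrt{q(Y)D/m}\}$ for a universal $C_1$. Thus, for either choice of $q$, the variable

$$\Xi_q=\sup_{\mathbf W}\big[(P-\hat P)\phi(g_{\mathbf W})-C_1\Gamma_m(q,d(\mathbf W))\big]$$

is nonpositive with probability at least $1/2$.

*Confidence.* The function $x\mapsto\min\{x,\sqrt{xD/m}\}$ is nondecreasing and 1-Lipschitz. Replacing one example therefore changes $\Xi_q$ by at most $(1+C_1)/m$. The lower tail of McDiarmid's inequality forces $\mathbb E\Xi_q\le C/\sqrt m$. Its upper tail, with a union bound over the two choices of $q$, gives (5). □

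Any partition and any codes give a valid bound in (5), even when chosen after training, so the minimum need not be computed. The proof also shows that, for every profile $d$,

$$\mathbb E\sup_{d(\mathbf W)\le d}\big[\mathcal E(\mathbf W)-\hat{\mathcal E}_{\mathcal A}(\mathbf W)\big]\le C\,\Gamma_m(p,d).\tag{7}$$

When a radius $B$ is fixed in advance, as in (1), the norms need not be rounded up. Apply Lemma 2 to the single block $\mathcal Y$ with the constant code $\lceil\ln\kappa\rceil$, followed by contraction, symmetrization and McDiarmid's inequality. This crudest choice already replaces (1) by $CBRL\sqrt{\ln\kappa/m}$.

## 4. Optimality in Every Taxonomy

We now show that $\Gamma_m$ is attained. Section 4.1 allocates the norm budgets and the probability mass to teams of nodes. Section 4.2 builds a hard problem for one team, and Section 4.3 assembles these problems.

### 4.1 Packing teams of nodes

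Fix $p$, $d$ and $m$. Split $\Omega=[0,m)$ into intervals $\Omega_y$ of length $mp(y)$, and let $\Omega_u$ be the union of the $\Omega_y$ over the leaves in the subtree of $u$. For subsets of $\Omega$, $|\cdot|$ is Lebesgue measure. Put

$$\Lambda(k)=1+\ln k,\qquad\psi(k,\mu)=\min\big\{\mu,\sqrt{\mu k\Lambda(k)}\big\}.$$

Note that $\psi(k,\mu)/k$ is nonincreasing in $k\ge1$, and $\psi(k,\mu)/\mu$ is nonincreasing in $\mu$.

**Definition 2** *A* team *is a pair $(N,M)$, where $N\subseteq V^*$ is nonempty and $M\subseteq\bigcap_{v\in N}\Omega_{\pi(v)}$ has positive measure. Its value is $\psi(|N|,|M|)$. A* packing *is a family of teams with disjoint sets $M$, in which each node $v$ belongs to at most $d_v$ teams. Its value is the sum of the values of its teams.*

**Lemma 3** *Some packing has value at least $c\,m\,\Gamma_m(p,d)$.*

**Proof** A packing has at most $\sum_vd_v$ teams, and its value depends only on the sets $N$ and the numbers $|M\cap\Omega_y|$. By compactness there is a packing of maximal value $G$. We derive from it a partition and codes showing that $m\Gamma_m(p,d)\le CG$.

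*Prices.* On the set $M$ of a team of value $\psi$, define $\theta=\psi/|M|$. Set $\theta=0$ elsewhere on $\Omega$. If $v$ belongs to exactly $d_v$ teams, let $\beta_v$ be the least value of $\psi/|N|$ among them. Otherwise let $\beta_v=0$. Then

$$\int_\Omega\theta=G,\qquad\sum_vd_v\beta_v\le G.\tag{8}$$

Every team $(N,M)$, whether in the packing or not, satisfies

$$\psi(|N|,|M|)\le\sum_{v\in N}\beta_v+\int_M\theta.\tag{9}$$

To see this, make room for it: delete $M$ from the existing teams, and withdraw each fully used $v\in N$ from a team attaining $\beta_v$. A team that loses fractions $\alpha$ of its nodes and $\alpha'$ of its measure retains at least a fraction $(1-\alpha)(1-\alpha')\ge1-\alpha-\alpha'$ of its value. The total loss is thus at most the right side of (9). By maximality, the gain from inserting $(N,M)$ cannot exceed this loss.

For $p(y)>0$, define

$$t(y)=\max_{u\text{ ancestor of }y}\Big(\frac1{|\Omega_u|}\int_{\Omega_u}\sqrt\theta\Big)^2 .$$

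Doob's $L^2$ maximal inequality, for the filtration given by the levels of the tree, yields

$$\sum_ymp(y)\,t(y)\le4G.\tag{10}$$

By Markov's inequality, $\theta\le4t(y)$ on at least half of $\Omega_u$, for each ancestor $u$ of $y$.

*Counting nodes of a given price.* Let $\varepsilon=200^{-2}$, and suppose that $p(y)>0$ and $t=t(y)<\varepsilon$. Then $\beta_v>0$ for all $v\in\mathfrak N(y)$. Otherwise, take $N=\{v\}$ and a set $M\subseteq\Omega_{\pi(v)}$ with $0<|M|\le1$ on which $\theta\le4t$. Inequality (9) would give $1\le4t$.

We claim that if $k\ge1$ nodes of $\mathfrak N(y)$ have $\beta_v\in(\beta/2,\beta]$, then

$$\Lambda(k)<\beta t/\varepsilon.\tag{11}$$

Suppose not. Put $\rho(x)=\min\{1,\Lambda(x)/\beta\}$ and $\rho=\rho(k)$, so that $t\le\varepsilon\rho$. Order the $k$ nodes by increasing depth, and let $u$ be the parent of the node in position $k'=\lceil k/2\rceil$. The first $k'$ nodes have $\Omega_{\pi(v)}\supseteq\Omega_u$, and the last $k'$ have $\Omega_{\pi(v)}\subseteq\Omega_u$.

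Let each of the last $k'$ nodes select a team attaining its price. Consider a team $(N,M)$ of value $\psi$ selected by $j\ge1$ of them. It has $M\subseteq\Omega_u$ and $\psi>|N|\beta/2$. From $\psi\le|M|$ and $\psi^2\le|M||N|\Lambda(|N|)$ we get $\theta\le2\rho(|N|)$ on $M$. Both $\rho(x)$ and $x/\sqrt{\rho(x)}$ are nondecreasing for $x\ge1$, and $j\le\min\{|N|,k\}$. Hence

$$\int_M\sqrt\theta\ \ge\ \frac{\psi}{\sqrt{2\rho(|N|)}}\ \ge\ \frac{\beta|N|}{3\sqrt{\rho(|N|)}}\ \ge\ \frac{\beta j}{3\sqrt\rho}.$$

Summing over the selected teams gives $\sqrt t\,|\Omega_u|\ge k\beta/(6\sqrt\rho)$, and so $|\Omega_u|\ge32k\beta/\rho$.

There is therefore a subset of $\Omega_u$ of measure $\mu=16k\beta/\rho$ on which $\theta\le4t$. Together with the first $k'$ nodes it forms a team of value

$$\psi(k',\mu)\ge\tfrac12\psi(k,\mu)\ge2k\beta .$$

The right side of (9) for this team is at most $k\beta+4t\mu\le(1+64\varepsilon)k\beta$. This contradiction proves (11). In particular $t>0$.

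*The partition and its codes.* Let $Y_0$ contain the labels with $p(y)=0$ or $t(y)\ge\varepsilon$. Partition the other labels into the sets

$$Y_j=\{y:2^{-j}\le t(y)/\varepsilon<2^{1-j}\},\qquad j\ge1,$$

ignoring those that are empty. Say that $v$ has *level* $i\in\mathbb Z$ if $\beta_v\in(2^{i-1},2^i]$. Let $r_v$ be the number of nodes with the same level as $v$ whose parent is a proper ancestor of $v$.

If $v\in\mathfrak N(y)$, then $r_v$ counts exactly the nodes of $\mathfrak N(y)$ of that level that are no deeper than $v$. So, for $v\in\mathfrak N(Y_j)$ of level $i$, (11) gives

$$1\le\Lambda(r_v)<2^{i+1-j},\qquad\text{and hence }j\le i.\tag{12}$$

Set $\ell_v^j=\lceil2\Lambda(r_v)\rceil+i-j$. Within one level of $\mathfrak N(y)$, the $n$-th node in order of depth has $r_v\ge n$. For $y\in Y_j$ we obtain

$$\sum_{v\in\mathfrak N(y)}e^{-\ell_v^j}\le\sum_{i\ge j}e^{j-i}\sum_{n\ge1}\frac1{e^2n^2}<1,$$

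so $\ell^j$ is a code for $Y_j$. For a fixed node $v$ of level $i$, (12) and geometric summation give

$$\sum_{j\ge1:\,v\in\mathfrak N(Y_j)}2^j\ell_v^j\le3\cdot2^{i+2}+2^{i+1}\le28\beta_v .$$

By (8), $\sum_{j\ge1}2^j\operatorname{cap}_d(Y_j)\le28G$. Together with (10), this gives

$$m\Gamma_m(p,d)\le mp(Y_0)+\sum_{j\ge1}\big(2^{-j}mp(Y_j)+2^j\operatorname{cap}_d(Y_j)\big)\le(4/\varepsilon+28)\,G.\qquad\square$$

### 4.2 Shattering with bounded norms

A team of $k$ nodes can control an order of $k\Lambda(k)$ inputs while each node spends only a constant amount of norm.

**Lemma 4** *For every $k\ge1$ there is a set $X$ of at least $ck\Lambda(k)$ unit vectors in a Euclidean space with the following property. For each $J\subseteq X$ there are vectors $\eta_1,\dots,\eta_k$ of norm at most $200$ such that, for $z\in X$, every $\langle\eta_j,z\rangle$ lies in $[-1,0]\cup\{3\}$, and one of them equals $3$ if and only if $z\in J$.*

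**Proof** Let $\mathbb F$ be the field with $1024$ elements, and let $r\ge32$ be a power of $32$. Garcia and Stichtenoth (1996) construct a function field over $\mathbb F$ of genus at most $r$ with at least $31r$ rational places. Fix one such place $P_\infty$ and a set $\mathcal B$ of $16r$ others.

Let $\mathcal L_1$ and $\mathcal L_2$ be the spaces of functions with no pole outside $P_\infty$ and with pole order at most $2r$ and $4r$ respectively. Products of two elements of $\mathcal L_1$ lie in $\mathcal L_2$, and a nonzero element of $\mathcal L_2$ has at most $4r$ zeros. By the Riemann–Roch theorem, their cardinalities satisfy $2^r\le n_1\le n_2\le1024^{4r+1}$.

Fix $I\subseteq\mathcal L_1$ with $|I|=r$. The *points* are the $n=rn_2$ elements of $I\times\mathcal L_2$. The *lines* are the sets $\{(x,f+gx):x\in I\}$, for $f\in\mathcal L_2$ and $g\in\mathcal L_1$. Each line has $r$ points, each point is on $n_1$ lines, and two lines share at most one point.

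With an orthonormal basis indexed by $\mathcal B\times\mathbb F^2$, associate to the point $(x,x')$ and the line $(f,g)$ the vectors

$$\xi=|\mathcal B|^{-1/2}\sum_{b\in\mathcal B}\mathbf e_{b,\,x(b),\,x'(b)},\qquad\zeta=|\mathcal B|^{-1/2}\sum_{b\in\mathcal B}\sum_{s\in\mathbb F}\mathbf e_{b,\,s,\,f(b)+g(b)s}.$$

Their norms are $1$ and $32$. Their inner product is the fraction of places in $\mathcal B$ where $x'-f-gx$ vanishes. It equals $1$ if the point is on the line and lies in $[0,1/4]$ otherwise. Put $z=(\xi,1)/\sqrt2$ and $\eta=\sqrt2(4\zeta,-1)$. Then $\|z\|=1$ and $\|\eta\|\le200$. Moreover $\langle\eta,z\rangle$ is $3$ for incident pairs and lies in $[-1,0]$ otherwise.

We next show that unions of at most $5n_2$ lines shatter a set of $cn$ points. Let $S$ be a uniformly random set of points. Keep each line contained in $S$ independently with probability $2^{r-1}/n_1$. The expected number of kept lines is $n_2/2$. Given that a point is in $S$, the $n_1$ lines through it are kept independently, each with probability $1/n_1$. So the union of the kept lines has expected size at least $(1-1/e)n/2>0.3n$.

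The union therefore has at least $n/10$ points with probability at least $0.2$, while more than $5n_2$ lines are kept with probability at most $0.1$. Thus, with probability at least $0.1$, $S$ contains a union of at most $5n_2$ lines having at least $n/10$ points. A fixed union of that size lies in $S$ with probability at most $2^{-n/10}$, so there are at least $2^{n/10}/10$ such unions. By the Sauer–Shelah lemma they shatter a set of at least $cn$ points.

For large $k$, take the largest $r$ with $5\cdot1024^{4r+1}\le k$, so that $r\ge c\Lambda(k)$. Place $\lfloor k/(5n_2)\rfloor$ copies of the shattered set in mutually orthogonal spaces, and set any unused $\eta_j$ to zero. This gives at least $ckr$ vectors with the required property. For the remaining bounded values of $k$, a single unit vector suffices. □

### 4.3 A matching lower bound

**Theorem 2** *Fix any taxonomy, any distribution $p$ on its leaves, any profile $d$, any $m\ge1$ and any $R,L>0$. Let $\mathcal A(t)=\phi(Lt)$. There are a distribution $\mathcal D$ with label marginal $p$ and features of norm at most $R$, and reference weights $\mathbf W^0$, such that*

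$$\sup_{d(\mathbf W)\le10^5d}\big[\mathcal E(\mathbf W)-\hat{\mathcal E}_{\mathcal A}(\mathbf W)\big]\ge c\,\Gamma_m(p,d),$$

*both in expectation and with probability at least $c$. One may take $\mathbf W^0=0$ whenever*

$$\sum_{v\in\mathfrak P(y)}1/d_v\le1\qquad\text{for all }y\in\mathcal Y.\tag{13}$$

**Proof** Take $R=L=1$ and a packing from Lemma 3.

*Fixing the role of each node.* We first arrange that, in each team $(N,M)$, every $v\in N$ is either *on the path*, meaning $M\subseteq\Omega_v$, or *off the path*, meaning $M\cap\Omega_v=\emptyset$. The parents of the nodes of $N$ lie on one chain; let $u$ be the deepest. Only children of $u$ can violate the requirement.

If $N$ contains just one child $v$ of $u$, replace $M$ by the larger of $M\cap\Omega_v$ and $M\setminus\Omega_v$. Otherwise, split the children of $u$ in $N$ into two groups, each containing at least a third of them. For one group, the union of the sets $\Omega_v$ covers at most half of $M$. Delete that union from $M$, and delete the other group from $N$.

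Finally, halve every $M$, so that $|M|\le m/2$. These changes reduce the value of the packing by a factor of at most $12$.

*The distribution.* Choose numbers $b_v>0$ with $\sum_{v\in\mathfrak P(y)}1/b_v\le1$ for all $y$. One can always take $b_v=|V|$, and under (13) we take $b_v=d_v$. With orthonormal vectors $\mathbf e_v$, let $\mathbf x_y=\sum_{v\in\mathfrak P(y)}b_v^{-1/2}\mathbf e_v$. Give each team its own orthogonal space, containing the set $X$ of Lemma 4 for $k=|N|$.

Draw $\omega$ uniformly from $\Omega$, and let $y$ be the label with $\omega\in\Omega_y$. If $\omega$ lies in the set $M$ of a team, draw $z$ uniformly from that team's $X$. Otherwise put $z=0$. The feature vector is $(\mathbf x_y\oplus z)/\sqrt2$, which has norm at most one.

*The classifiers.* Choose a subset $J\subseteq X$ for each team, and let $(\eta_v)_{v\in N}$ be the vectors given by Lemma 4. Define

$$\mathbf w_v=\sqrt2\Big(\sqrt{b_v}\,\mathbf e_v\oplus\bigoplus_{\text{teams containing }v}\pm\eta_v\Big),$$

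with a minus sign when $v$ is on the path for that team and a plus sign otherwise. With $\mathbf w_v^0=\sqrt{2b_v}\,\mathbf e_v\oplus0$, we have $\|\mathbf w_v-\mathbf w_v^0\|^2\le80000\,d_v$. Under (13) we also have $\|\mathbf w_v\|^2\le80002\,d_v$. In both cases $d(\mathbf W)\le10^5d$.

Consider an example $(y,z)$, and set $\eta_v=0$ for nodes outside its team. A node of $\mathfrak P(y)$ has score $1-\langle\eta_v,z\rangle$, and any other node of $\mathfrak N(y)$ has score $\langle\eta_v,z\rangle$. If $z=0$ or $z\notin J$, these scores are at least $1$ and at most $0$ respectively, so $g_{\mathbf W}\ge1$.

If $z\in J$, some $v\in N\subseteq\mathfrak N(y)$ has $\langle\eta_v,z\rangle=3$. When $v$ is on the path, it scores $-2$ and its siblings score at least $-1$. When $v$ is off the path, it scores $3$ and its sibling on the path scores at most $2$. Either way $g_{\mathbf W}\le-1$. Both the 0/1 loss and the ramp loss therefore equal $\mathbb 1_{z\in J}$.

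*The gap.* Let $p_z$ and $\hat p_z$ be the true and empirical frequencies of $z\ne0$. Choosing $J=\{z:p_z>\hat p_z\}$ in every team produces the gap

$$F=\sum_{z\neq0}(p_z-\hat p_z)_+ .$$

A centered binomial variable of variance $\nu$ has fourth moment at most $3\nu^2+\nu$. By Hölder's inequality its mean absolute value is at least $\nu/\sqrt{3\nu+1}$. Since $p_z=|M|/(m|X|)\le1/2$, each team contributes to $\mathbb EF$ at least

$$\frac cm\min\big\{|M|,\sqrt{|M||X|}\big\}\ge\frac{c}m\,\psi(|N|,|M|).$$

Lemma 3 now gives $\mathbb EF\ge c\,\Gamma_m(p,d)\ge c/\sqrt m$. Replacing one example changes $F$ by at most $1/m$, so $\operatorname{Var}F\le1/m$ by the Efron–Stein inequality. The Paley–Zygmund inequality then gives $F\ge\mathbb EF/2$ with probability at least $c$. □

Since $\Gamma_m(p,10^5d)\asymp\Gamma_m(p,d)$, Theorem 2 and (7) match on the same class of weights. Its worst-case expected gap is of exact order $\Gamma_m(p,d)$.

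Condition (13) provides enough norm to separate all the categories. For constant profiles on a complete binary tree of depth $h$, it is also necessary for that purpose, up to a factor of four. Indeed, let $R=L=1$ and $\|\mathbf w_v\|^2\le d$, and suppose that each category has an input with margin at least one. Along the path to a uniformly random leaf, the differences $\mathbf w_v-\mathbf w_{v'}$ between a node and its sibling are martingale differences, and their sum has norm at least $h$. Hence $h^2\le4hd$.

## 5. Consequences for Flat and Hierarchical Classifiers

We compare two taxonomies on $K=2^h$ categories, with the same budget $d_v=d\ge h$ at every node. Condition (13) holds for both, so the following rates are exact for the ordinary norms, with $\mathbf W^0=0$.

**Corollary 1**

1. *For the flat taxonomy and every $p$, $\ \Gamma_m\asymp\min\{1,\sqrt{dK\ln K/m}\}$.*
2. *For the complete binary tree and uniform $p$, $\ \Gamma_m\asymp\min\{1,\sqrt{dK/m}\}$.*
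3. *For the complete binary tree with leaves numbered from left to right, let $p(y)\propto y^{-\alpha}$ with $1<\alpha<2$, and let $d\le m\le dK^\alpha$. With constants depending only on $\alpha$,*

$$\Gamma_m\asymp\min\Big\{1,\ (d/m)^{1-1/\alpha}+\sqrt{dh\ln(2h)/m}\Big\}.$$

**Proof** In both taxonomies $|\mathfrak N(y)|=\kappa$ for all $y$, with $\kappa=K$ and $\kappa=2h$ respectively. Jensen's inequality gives $\operatorname{cap}_d(Y)\ge d\kappa\ln\kappa$, and clearly $\operatorname{cap}_d(Y)\ge d|Y|$. By subadditivity in the first case and Cauchy–Schwarz in the second,

$$\Gamma_m\ge\min\big\{1,\sqrt{d\kappa\ln\kappa/m}\big\},\qquad\Gamma_m\ge\sum_y\min\big\{p(y),\sqrt{dp(y)/m}\big\}.$$

These imply all three lower bounds. In part 3, put $n=(m/d)^{1/\alpha}\in[1,K]$ and note that each $y\le n$ contributes at least a constant times $n^{-\alpha}$ to the last sum.

The upper bound in part 1 uses one block and the constant code. In the binary tree, let $Y\subseteq\{1,\dots,2^a\}$, and consider the subtree with these $2^a$ leaves. Give each node strictly below its root a code length equal to its height plus two. Give the at most $2h$ other relevant nodes the length $\lceil\ln(4h)\rceil$. Each group contributes at most $1/2$ to the sums in Definition 1, so

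$$\operatorname{cap}_d(Y)\le Cd\,\big(2^a+h\ln(2h)\big).$$

Taking $a=h$ proves part 2. For part 3, use the blocks $(2^{a-1},2^a]$ with $1\le2^a\le n$, which have mass $O(2^{a(1-\alpha)})$, and one remaining block of mass $O(n^{1-\alpha})$. The total is at most a constant times

$$n^{1-\alpha}+\sqrt{d/m}\,\big(n^{1-\alpha/2}+\sqrt{h\ln(2h)}\big).$$

Since $\sqrt{d/m}=n^{-\alpha/2}$ and $\Gamma_m\le1$, this is the stated bound. □

**The effect of imbalance.** For a common $B$, the term (1) is smaller for the binary tree than for the flat taxonomy by a factor $K$, whatever the frequencies. Corollary 1 shows that the true worst-case advantage on balanced categories is of order at most $\sqrt{\ln K}$.

Power laws behave differently. At $m=dK$, the flat gap is of constant order and the hierarchical gap is of order $K^{-(1-1/\alpha)}$. Here $B^2R^2L^2\asymp dK$, so every bound of the form $BRL/\sqrt m$ stays of constant order, even with all logarithms removed. The reason for the difference is that the weight vector of a rare category competes on every example in a flat classifier, but only on the examples below its parent in a hierarchy. This gives a quantitative form to the observation of Babbar et al. (2016) that imbalance favors hierarchical classifiers.

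## 6. Conclusion

We have shown that $\Gamma_m$ is the exact order of the worst-case uniform gap of top-down kernel classifiers, for each taxonomy, label distribution, sample size and norm profile. The corresponding bound can be evaluated from label counts and trained weights. We have not optimized the constants. Our lower bound concerns additive uniform bounds, so it leaves room for improvements that use a small empirical error, the spectrum of the kernel or a particular learning algorithm. Whether $\Gamma_m$ is an effective criterion for pruning taxonomies remains to be tested experimentally.
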